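# A Short Convergence Proof for Strategy-Agnostic Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Participation with Bias Correction (PPBC) is a federated method that admits arbitrary, possibly biased, client selection. Its known analysis follows a virtual sequence through every iteration and transfers error estimates between epochs of random length. We give a short, self-contained proof of its main, non-convex convergence theorem. The proof treats a whole epoch as one inexact gradient step and bounds every error by a single scalar recursion. It keeps the original assumptions and parameter range, and yields a stronger bound. The same lemma covers strongly convex objectives and unavailable devices.

## 1 Introduction

Training a model on data held by $M$ devices leads to the problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big],\tag{1}$$

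where $f_m$ is the loss on device $m$. In federated learning (McMahan et al., 2017), these losses differ, and only some devices report to the server in each round.

### 1.1 Client Weighting and Sampling

Favoring informative clients can speed up training, but the resulting bias can leave an error that does not vanish (Cho et al., 2022). PPBC was introduced to address this by Anonymous (n.d.), which we call the *source paper*. Each device stores the difference between its uniform contribution and its actual one. The server collects these differences after an epoch whose length is geometric with parameter $p$.

### 1.2 Proof Techniques

**Virtual Sequences.** Methods that postpone part of an update are commonly studied through an auxiliary sequence in which nothing is postponed (Mania et al., 2017; Stich and Karimireddy, 2020). One proves descent for that sequence and bounds its distance from the real one.

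**Blocks of Iterations.** An older approach regards a cycle of an incremental method as one gradient step with an error (Bertsekas and Tsitsiklis, 2000). Karimireddy et al. (2020) use this viewpoint for local steps, including steps with stale corrections. Wang and Ji (2022) use it for blocks of rounds with arbitrary participation. We borrow the viewpoint from these works.

### 1.3 The Existing Analysis of PPBC

In the notation of Sections 2 and 3, the main result of the source paper (its Theorem 3.2) says the following. If $\theta\le\gamma Lp^2/2$ and $\gamma\le p/(384L\alpha(\delta_1+1))$, then

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{k,0})\|^2\le\frac{16\Delta}{\gamma K}+\frac{768\gamma L\alpha\delta_2}{p}+\frac{384\gamma^2L^2\alpha\delta_2}{p^3}+\frac{400\gamma L\alpha\sigma^2}{Mp}+\frac{192\gamma^2L^2\alpha\sigma^2}{Mp^3},\tag{2}$$

where $\Delta=f(x^{0,0})-f(x^*)$. The proof there, the only one we know, has four stages:

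1. It bounds the stored correction by the gradient at the end of the epoch, using a rearranged double series.
2. It proves descent at each iteration of a virtual sequence.
3. It passes from iterations to epochs by an index-shift identity for geometric variables (Allen-Zhu, 2018).
4. It moves the bound of stage 1 to the start of the next epoch by a self-bounding argument.

### 1.4 Our Contribution

We replace these stages by one growth estimate and one use of the smoothness inequality per epoch. Our estimate is expressed at the *start* of the epoch, where the theorem measures the gradient, so nothing needs to be transferred between points. The complete proof consists of Lemma A.1, Lemma 3.1 and the proof of Theorem 3.2. It invokes no result of the source paper.

For epochs of mean length $1/p$, we obtain (2) for every $p\in(0,1]$. In fact, the first term gains a factor $p$ and both $p^{-3}$ terms disappear. We also treat the convention that allows empty epochs, under which (2) is false for $p$ close to $1$.

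## 2 Setup

The assumptions are those of the source paper.

**Assumption 2.1.** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2.** The function $f$ either **(a)** has a global minimizer $x^*$, or **(b)** is $\mu$-strongly convex, with minimizer $x^*$.

**Assumption 2.3.** There are $\delta_1,\delta_2\ge0$ such that, for all $x$,

$$\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f(x)\|^2\le\delta_1\|\nabla f(x)\|^2+\delta_2 .$$

**Assumption 2.4.** Given the past, the stochastic gradients $\nabla f_m(x,\xi_m)$ of an iteration are independent across devices, have means $\nabla f_m(x)$, and have variances at most $\sigma^2$. The past includes the current epoch length and client selection, which are fixed before the samples are drawn.

For a regularization parameter $1\le\alpha\le M$, put

$$A=\alpha(\delta_1+1)\ge1,\qquad N=\alpha\Big(\delta_2+\frac{\sigma^2}{M}\Big).$$

Three conventions need to be explicit.

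**Weights.** Client weights lie in the simplex and satisfy $\pi_m\le\alpha/M$. The source paper misprints this constraint with a sign that makes it vacuous. The cap is what its equation (6) uses.

**Initialization.** The stored correction is initially zero. Otherwise (2) fails (Remark B.1).

**Epoch lengths.** The source paper counts $1/p$ iterations per epoch on average, which corresponds to a geometric law on $\{1,2,\dots\}$. Its proofs sum over a geometric law on $\{0,1,\dots\}$. We cover both. With $\tau=\mathbb EH>0$, equal to $1/p$ or $(1-p)/p$ respectively, both laws satisfy

$$\mathbb P(H=n)=\tau p^2(1-p)^{n-1}\quad(n\ge1),\qquad \tau\le1/p.\tag{3}$$

## 3 Algorithms and Analysis

### 3.1 Motivation

An epoch lasts about $1/p$ iterations, and the stepsize is a small multiple of $p/(LA)$. On this time scale the size of the updates hardly grows. It should therefore suffice to measure that size once, when the epoch begins, and add up the updates by the triangle inequality. This discards all cancellation of noise between iterations, but (2) does not need that cancellation.

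### 3.2 Partial Participation without Unavailable Devices

**Algorithm 1 (PPBC; Anonymous, n.d.).** Fix $x^{0,0}$, $u^0=0$, $\gamma>0$ and $0<\theta<1$. For $k=0,1,\dots$:

1. Choose weights $\pi^k$ and set $g^{k,0}=0$. Draw $H^k$ from (3), independently of the past.
2. For $h=0,\dots,H^k-1$, obtain $\tilde\pi^{k,h}$ by setting any entries of $\pi^k$ to zero. Then compute $G_m^{k,h}=\nabla f_m(x^{k,h},\xi_m^{k,h})$ and
$$\begin{aligned}x^{k,h+1}&=x^{k,h}-\gamma\Big[(1-\theta)\sum_m\tilde\pi_m^{k,h}G_m^{k,h}+\theta u^k\Big],\\ g^{k,h+1}&=g^{k,h}+(1-\theta)\sum_m\Big(\frac1M-\tilde\pi_m^{k,h}\Big)G_m^{k,h}.\end{aligned}$$
3. Set $u^{k+1}=g^{k,H^k}$ and $x^{k+1,0}=x^{k,H^k}-\gamma u^{k+1}$.

**Description of Algorithm 1.** We have merged the two selection rules of the source paper and written $g^{k,h}$ for the sum of the devices' stored corrections. Our $u^k$ is its $g^{k-1,H^{k-1}}$.

**Analysis of Algorithm 1.** When the updates of an epoch are added, the selected weights cancel:

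$$x^{k+1,0}=x^{k,0}-\gamma\sum_{h<H^k}v^{k,h},\qquad v^{k,h}=\frac{1-\theta}{M}\sum_mG_m^{k,h}+\theta u^k.\tag{4}$$

This cancellation is the design principle of the source paper. We measure the state at the start of epoch $k$ by one number $B_k\ge0$:

$$B_k^2=A\,\mathbb E\|\nabla f(x^{k,0})\|^2+N+U_k,\qquad U_k=\frac{p^2}{4}\mathbb E\|u^k\|^2.\tag{5}$$

For fixed $k$, write $\mathbb E_n=\mathbb E[\,\cdot\mid H^k=n]$ and $\|X\|_n=(\mathbb E_n\|X\|^2)^{1/2}$. Finally, let

$$\rho=1+\frac p{96},\qquad s_n=\sum_{h=0}^{n-1}\rho^h,\qquad\text{so that}\quad n\le s_n\le n\rho^{n-1}.$$

**Lemma 3.1.** *Let Assumptions 2.1, 2.3 and 2.4 hold, with $\gamma\le p/(96LA)$ and $\theta\le\gamma Lp/2$. Then, for $0\le h\le n$,*

$$\|x^{k,h}-x^{k,0}\|_n\le\gamma s_hB_k,\qquad\|x^{k+1,0}-x^{k,0}\|_n\le\gamma s_nB_k,\qquad\|u^{k+1}\|_n\le s_nB_k.\tag{6}$$

*Moreover,*

$$\mathbb E s_{H^k}^2\le\frac{3\tau}{p},\qquad U_{k+1}\le\frac34B_k^2.\tag{7}$$

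Inserting (4) and (6) into the smoothness inequality gives the main theorem.

**Theorem 3.2.** *Let Assumptions 2.1, 2.2(a), 2.3 and 2.4 hold, with $\gamma\le p/(384LA)$ and $\theta\le\gamma Lp/2$. Then, for every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{k,0})\|^2\le\frac{16\Delta}{15\,\tau\gamma K}+\frac{26\gamma L\alpha}{p}\Big(\delta_2+\frac{\sigma^2}{M}\Big).\tag{8}$$

*In particular, (2) holds whenever $\tau\ge1/15$. This covers every $p$ for epoch lengths in $\{1,2,\dots\}$, and every $p\le15/16$ when empty epochs are allowed.*

**Corollary 3.3.** *Suppose also that at most $C$ devices are selected per iteration, $p=C/M$, and $p\tau\ge1/2$. For a suitable $\gamma$, the left side of (8) is at most $\varepsilon^2$ after*

$$\mathcal O\Big(M\Big(1+\frac{\Delta LA}{\varepsilon^2}+\frac{\Delta LN}{\varepsilon^4}\Big)\Big)$$

*device-to-server messages in expectation.*

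Lemma 3.1 also handles the strongly convex case.

**Theorem 3.4.** *Let Assumptions 2.1, 2.2(b), 2.3 and 2.4 hold, with $\gamma\le p/(96LA)$ and $\theta\le p\gamma\mu/4$. Then*

$$\mathbb E\|x^{K,0}-x^*\|^2\le\Big(1-\frac{\gamma\mu\tau}{2}\Big)^K\|x^{0,0}-x^*\|^2+\frac{84\gamma N}{\mu p}.$$

Theorem 3.4 of the source paper requires $\gamma\le p^2/(96LA)$. It has contraction factor $1-\gamma\mu/8$ and an additive term of at least $592\gamma N/(\mu p^3)$. It therefore follows whenever $\tau\ge1/4$: for every $p$ without empty epochs, and for $p\le4/5$ with them.

### 3.3 Partial Participation with Unavailable Devices

**Description of Algorithm 2.** The variant PPBC+ of the source paper uses the updates of Algorithm 1 with

$$G_m^{k,h}=\frac{\eta_m^{k,h}}{q_m}\nabla f_m(x^{k,h},\xi_m^{k,h}).$$

The availability indicator $\eta_m^{k,h}$ is Bernoulli with mean $q_m>0$, independent of the past and of the samples. Put $q=\min_mq_m$.

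**Analysis of Algorithm 2.** Only the constants change.

**Corollary 3.5.** *Theorems 3.2 and 3.4 hold for Algorithm 2 with $A=\alpha(\delta_1+1)/q$ and $N=\alpha(\delta_2+\sigma^2)/q$, where the conclusion of Theorem 3.2 is (8) with last term $26\gamma LN/p$.*

This implies Theorems E.2 and E.6 of the source paper for $\tau\ge1/15$ and $\tau\ge1/4$, respectively.

### 3.4 Discussion

The useful choice in (5) is the weight $p^2/4$ on the old correction. It is large enough for $B_k$ to control the term $\theta u^k$, and small enough for the correction to contract in (7). One quantity then controls the drift within an epoch, the total step and the next correction.

The argument retains the descent from every iteration of an epoch. As a result, Corollary 3.3 saves the factor $M/C$ that appears in Corollary 3.3 of the source paper.

The first term of (8) is optimal up to the factor $16/15$, and with empty epochs (2) is false for $p\ge16/17$ (Remark B.1). Under that convention we do not decide (2) on the remaining interval $15/16<p<16/17$. There, (8) gives it with $17.1$ in place of $16$.

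## References

Zeyuan Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.

Anonymous. A strategy-agnostic framework for partial participation in federated learning. Manuscript under double-blind review, n.d.

Dimitri P. Bertsekas and John N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642, 2000.

Yae Jee Cho, Jianyu Wang, and Gauri Joshi. Towards understanding biased client selection in federated learning. In *AISTATS*, 2022.

Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank J. Reddi, Sebastian U. Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

Horia Mania, Xinghao Pan, Dimitris Papailiopoulos, Benjamin Recht, Kannan Ramchandran, and Michael I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4):2202–2229, 2017.

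Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

Sebastian U. Stich and Sai Praneeth Karimireddy. The error-feedback framework: SGD with delayed gradients. *Journal of Machine Learning Research*, 21(237):1–36, 2020.

Shiqiang Wang and Mingyue Ji. A unified analysis of federated learning with arbitrary client participation. In *NeurIPS*, 2022.

# Appendix

## A General Statements

We use the standard consequence of Assumption 2.1,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2,\tag{9}$$

and one second-moment bound, in which we omit the indices $k,h$.

**Lemma A.1.** *Let Assumptions 2.3 and 2.4 hold. Let $c$ be any of the vectors $(\tilde\pi_m)_m$, $(1/M)_m$ and $(1/M-\tilde\pi_m)_m$. Then*

$$\mathbb E\Big[\Big\|\sum_mc_mG_m\Big\|^2\,\Big|\,\text{past}\Big]\le A\|\nabla f(x)\|^2+N.$$

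*Proof.* Let $t=\sum_m\tilde\pi_m\le1$. The three vectors have squared norms at most $\alpha t/M$, $1/M$ and $(1-2t+\alpha t)/M$, so $\|c\|^2\le\alpha/M$ in each case. By Assumption 2.4 and Cauchy–Schwarz, the second moment is at most

$$\Big\|\sum_mc_m\nabla f_m(x)\Big\|^2+\|c\|^2\sigma^2\le\frac\alpha M\Big(\sum_m\|\nabla f_m(x)\|^2+\sigma^2\Big).$$

Since $\nabla f$ is the mean of the $\nabla f_m$, Assumption 2.3 says that $\frac1M\sum_m\|\nabla f_m(x)\|^2\le(\delta_1+1)\|\nabla f(x)\|^2+\delta_2$. ∎

## B Proofs for Algorithm 1

**Proof of Lemma 3.1.** Condition on $H^k=n$ and set

$$b_h=\big(A\|\nabla f(x^{k,h})\|_n^2+N+U_k\big)^{1/2}.$$

Since $H^k$ is independent of $(x^{k,0},u^k)$, we have $b_0=B_k$ and $U_k=\frac{p^2}4\|u^k\|_n^2$.

The hypotheses give $\theta\le p^2/192$. By convexity, $\|(1-\theta)X+\theta u^k\|_n^2\le\|X\|_n^2+U_k$ for any $X$. Lemma A.1 therefore gives, for $h<n$,

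$$\|x^{k,h+1}-x^{k,h}\|_n\le\gamma b_h,\qquad\|v^{k,h}\|_n\le b_h,\qquad\|g^{k,h+1}-g^{k,h}\|_n\le b_h.\tag{10}$$

The map $t\mapsto(At^2+N+U_k)^{1/2}$ is $\sqrt A$-Lipschitz and $\nabla f$ is $L$-Lipschitz. Hence

$$b_{h+1}\le b_h+\sqrt A\,L\,\|x^{k,h+1}-x^{k,h}\|_n\le(1+\gamma L\sqrt A)\,b_h\le\rho\,b_h.$$

Thus $b_h\le\rho^hB_k$. Summing the three bounds in (10) over $h$ proves (6).

Next, $r=(1-p)\rho^2\le1-0.9p$, so (3) gives

$$\mathbb Es_{H^k}^2\le\tau p^2\sum_{n\ge1}n^2r^{n-1}=\tau p^2\frac{1+r}{(1-r)^3}\le\frac{3\tau}{p}.$$

By (6) and $p\tau\le1$, we obtain $U_{k+1}\le\frac{p^2}{4}\cdot\frac{3\tau}{p}B_k^2\le\frac34B_k^2$. By induction on $k$, these estimates also show that $x^{k,0}$ and $u^k$ have finite second moments. ∎

### B.1 Proof for the Non-Convex Case

**Proof of Theorem 3.2.** Write $y=x^{k,0}$ and condition on $H^k=n$. Given the past, the mean of $v^{k,h}$ is $\nabla f(y)+e_h$, where

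$$e_h=(1-\theta)\big(\nabla f(x^{k,h})-\nabla f(y)\big)+\theta\big(u^k-\nabla f(y)\big).$$

By (5), $\|\nabla f(y)\|_n\le B_k$ and $\|u^k\|_n\le2B_k/p$. For $h<n$, (6) and $s_h+1\le s_n$ give

$$\|e_h\|_n\le\gamma Ls_hB_k+\frac{\gamma Lp}{2}\cdot\frac{3B_k}{p}\le\frac32\gamma Ls_nB_k.$$

Apply (9) to the step (4). Cauchy–Schwarz, (6) and $n\le s_n$ yield

$$\begin{aligned}\mathbb E_nf(x^{k+1,0})&\le\mathbb Ef(y)-\gamma n\,\mathbb E\|\nabla f(y)\|^2+\gamma B_k\sum_{h<n}\|e_h\|_n+\frac L2\gamma^2s_n^2B_k^2\\&\le\mathbb Ef(y)-\gamma n\,\mathbb E\|\nabla f(y)\|^2+2\gamma^2Ls_n^2B_k^2.\end{aligned}$$

Average over $n$ using (7), sum over $k<K$, and divide by $\gamma\tau$. With $S=\sum_{k<K}\mathbb E\|\nabla f(x^{k,0})\|^2$, this gives

$$S\le\frac{\Delta}{\gamma\tau}+\frac{6\gamma L}{p}\sum_{k<K}B_k^2.$$

On the other hand, (5), (7) and $U_0=0$ give

$$\sum_{k<K}B_k^2\le AS+KN+\frac34\sum_{k<K}B_k^2,\qquad\text{so}\qquad\sum_{k<K}B_k^2\le4(AS+KN).$$

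Since $24\gamma LA/p\le1/16$, we conclude that

$$\frac{15}{16}S\le\frac{\Delta}{\gamma\tau}+\frac{24\gamma LKN}{p}.$$

This proves (8). The hypothesis $\theta\le\gamma Lp^2/2$ of (2) implies ours, and for $\tau\ge1/15$ the right side of (8) is termwise at most that of (2). ∎

**Proof of Corollary 3.3.** Take $\gamma=\frac pL\min\{\frac1{384A},\frac{\varepsilon^2}{52N}\}$. Both terms of (8) are at most $\varepsilon^2/2$ once $K\ge32\Delta/(15\tau\gamma\varepsilon^2)$. An epoch uses at most $C\tau+M\le2M$ messages in expectation. The bound follows from $p\tau\ge1/2$. ∎

**Remark B.1.** Take $M=\alpha=1$ and $f(x)=x^2/2$, with exact gradients and the device always selected. Then $\delta_1=\delta_2=\sigma=0$, all corrections vanish, and

$$x^{k+1,0}=\big(1-(1-\theta)\gamma\big)^{H^k}x^{k,0}.$$

For $x^{0,0}\ne0$, Bernoulli's inequality gives

$$\sum_{k\ge0}\mathbb E|f'(x^{k,0})|^2\ge2\Delta\sum_{k\ge0}\big(1-2(1-\theta)\gamma\tau\big)^k>\frac{\Delta}{\gamma\tau}.$$

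Thus the constant $16/15$ in (8) cannot be lowered to $1$. Inequality (2) would bound this sum by $16\Delta/\gamma$, so it fails for large $K$ when $\tau\le1/16$.

In the same example, suppose instead that $x^{0,0}=0$ and $u^0\ne0$. The right side of (2) is zero, while $x^{1,0}=-\gamma\theta u^0\ne0$ when $H^0=1$. Hence (2) cannot hold for an arbitrary initial correction.

### B.2 Proof for the Strongly Convex Case

**Proof of Theorem 3.4.** Lemma 3.1 applies because $\mu\le L$. Write $y=x^{k,0}$, $R_k=\mathbb E\|y-x^*\|^2$ and $F_k=\mathbb Ef(y)-f(x^*)$. We use the standard bounds

$$\mu\|y-x^*\|\le\|\nabla f(y)\|,\qquad\frac\mu2R_k\le F_k,\qquad\mathbb E\|\nabla f(y)\|^2\le2LF_k.$$

Combining (9) with $f(x^*)\ge f(x)+\langle\nabla f(x),x^*-x\rangle$ gives a three-point inequality of the kind used by Karimireddy et al. (2020):

$$\langle\nabla f(x),y-x^*\rangle\ge f(y)-f(x^*)-\frac L2\|x-y\|^2.$$

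The condition on $\theta$ gives

$$2\gamma\theta\,\big|\mathbb E_n\langle u^k,y-x^*\rangle\big|\le\gamma^2\,\frac p2\|u^k\|_n\,\|\nabla f(y)\|_n\le\frac12\gamma^2B_k^2.$$

Expand $\|x^{k+1,0}-x^*\|^2$ using (4), and replace $v^{k,h}$ by its conditional mean in the cross term. The last two displays and (6) yield

$$\mathbb E_n\|x^{k+1,0}-x^*\|^2\le R_k-2\gamma(1-\theta)nF_k+\gamma^2B_k^2\Big(\gamma L\sum_{h<n}s_h^2+\frac n2+s_n^2\Big).$$

By (3), $\mathbb P(H>h)\le\mathbb P(H=h)/p$ for $h\ge1$. Since $s_0=0$, this gives $\mathbb E\sum_{h<H}s_h^2\le\mathbb Es_H^2/p$. The bracket therefore has mean at most $2\mathbb Es_H^2\le6\tau/p$. With $\beta=6\gamma^2\tau/p$,

$$R_{k+1}\le R_k-2\gamma(1-\theta)\tau F_k+\beta B_k^2.$$

Set $\Psi_k=R_k+8\beta U_k$. By (7) and $B_k^2\le2LAF_k+N+U_k$,

$$\begin{aligned}\Psi_{k+1}&\le R_k-2\gamma(1-\theta)\tau F_k+7\beta(2LAF_k+N+U_k)\\&\le R_k-\gamma\tau F_k+7\beta U_k+7\beta N\\&\le\Big(1-\frac{\gamma\mu\tau}{2}\Big)\Psi_k+7\beta N.\end{aligned}$$

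The second line uses $14\beta LA\le\frac78\gamma\tau$ and $\theta\le1/16$. The third uses $F_k\ge\mu R_k/2$ and $\gamma\mu\tau\le1/96$. Iterating from $\Psi_0=R_0$ proves the theorem, since $14\beta N/(\gamma\mu\tau)=84\gamma N/(\mu p)$. ∎

## C Proofs for Algorithm 2

**Proof of Corollary 3.5.** The proofs in Appendix B use only two facts about $G_m$: its conditional mean is $\nabla f_m(x)$, and the conclusion of Lemma A.1 holds with $A\ge1$. The first remains true because $\mathbb E\eta_m=q_m$. For the second, Cauchy–Schwarz and $\|c\|^2\le\alpha/M$ give

$$\mathbb E\Big[\Big\|\sum_mc_mG_m\Big\|^2\,\Big|\,\text{past}\Big]\le\frac\alpha M\sum_m\frac{\|\nabla f_m(x)\|^2+\sigma^2}{q_m}\le\frac\alpha q\Big((\delta_1+1)\|\nabla f(x)\|^2+\delta_2+\sigma^2\Big).$$

This is the required bound with the stated $A$ and $N$. ∎
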